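# Identifiability of Acyclic Noise Models on Tori, Spheres and SO(3), and Recovery of their Causal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the causal direction of an additive noise model is identifiable for continuous directional data: angles, vectors of angles, unit vectors and three-dimensional rotations. We assume only that the joint density is continuous and positive and, on spheres of dimension at least three, that the noise is symmetric about an axis. The mechanisms are arbitrary. Two dependent angles admit models in both directions if and only if their density has the form $c(my-nx)$, and we give the complete list of exceptions for every other pair of spaces. For any number of variables, we prove a necessary and sufficient condition for identifiability of the graph, and show that successive removal of sinks yields exactly the graphs compatible with the distribution. In particular, a graph of angles, unit vectors and rotations is identifiable whenever no root is uniformly distributed.

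## 1. Introduction

Let $X$ and $Y$ be dependent random angles with values in $\mathbb T=\mathbb R/\mathbb Z$. The additive noise principle declares $X$ to be the cause if

$$Y=f(X)+e,\qquad e\perp\!\!\!\perp X, \tag{1}$$

and there is no representation

$$X=g(Y)+h,\qquad h\perp\!\!\!\perp Y. \tag{2}$$

When both representations exist, the pair is called *reversible*, and the principle gives no answer. The same question arises for vectors of angles. It also arises for unit vectors and orientations, where adding $f(X)$ is replaced by applying a rotation $f(X)$.

Suzuki, Inazumi, Washio and Shimizu [1] asked for an exact description of the reversible cases, and studied angles discretized modulo a prime power with injective $f$. Their application, the orientation of body segments, required them to discretize continuous measurements. They named identifiability for continuous cyclic data as the most important problem left open.

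We solve this problem for continuous positive densities. The contributions are

1. a classification of all reversible pairs on tori of arbitrary dimensions (Theorem 1),
2. a classification of all reversible pairs involving spheres or the rotation group (Theorem 2), and
3. a necessary and sufficient condition for identifiability of a directed acyclic graph (DAG) on any mixture of these spaces, with a procedure that produces its whole equivalence class (Theorem 3).

The proofs start from one observation. Suppose that a reversible pair has a point $(x,y)$ at which $x$ is a most likely value given $y$, while $y$ is a least likely value given $x$. Then the variables are independent. A fixed point theorem provides such a point unless the mechanisms wind around the sample spaces, and we show that winding forces an exact symmetry.

Section 2 compares the results with earlier work. Section 3 treats two variables, and Section 4 treats graphs. The longer proofs are in the appendices.

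## 2. Related Works and Discussion

For real variables, non-Gaussian noise identifies linear models [3]. Hoyer et al. [4] showed that a smooth reversible nonlinear model must satisfy a differential equation. Zhang and Hyvärinen [5] solved it under a nondegeneracy assumption and found five classes. The equation is local, so it also gives a necessary condition for smooth models on the circle. It requires three derivatives and concerns scalar variables.

Peters et al. [6] identify a DAG by conditioning on other variables and assuming that the resulting bivariate models avoid the exceptions. We borrow this conditioning idea, but we also determine what happens at the exceptions. See [8] for a recent review.

Cyclic additive noise was introduced by Peters, Janzing and Schölkopf [2]. They proved generic identifiability on finite cyclic groups, and noted that a uniform cause with a bijective affine mechanism is reversible. Their preprint conjectures that identifiability holds when the mechanism is non-constant and the cause, effect and noise are non-degenerate and non-uniform. Corollary 1 proves a sharp form of this statement on the circle. Example 3 shows that it fails for finite moduli.

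The criterion of [1] is stated for injective $f$, but its sufficiency part needs more than injectivity. Modulo 4, take a uniform cause, distinct noise probabilities $q_j$, and the map $f$ that exchanges 2 and 3. The laws of $X$ given $Y=0$ and $Y=1$ are $(q_0,q_3,q_1,q_2)$ and $(q_1,q_0,q_2,q_3)$, which are not cyclic shifts of each other. We use no result of [1].

Regression with directional noise is classical [9, 10]. Recent work on circular noise models [11] treats identifiability of the regression model when its direction is given. The exceptional densities $c(y\pm x)$ are familiar from [12]. We know of no earlier classification of reversible models on the spaces considered here.

Three further ideas come from elsewhere. Sink removal was proposed in [7] and used in [1, 6]. Describing an equivalence class by single edge reversals follows Chickering [13]. The distance between densities in the appendices is Hilbert's projective metric [14].

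## 3. Analysis on Bi-variate Identifiability

A *directional space* is one of the following spaces, with the indicated group:

- a torus $\mathbb T^n$, acting on itself by translation;
- a sphere $S^n$, $n\ge2$, with the group $SO(n+1)$;
- $SO(3)$, acting on itself by left multiplication.

Densities are taken with respect to the invariant probability measure. The group acts on them by $(a\cdot q)(y)=q(a^{-1}y)$. We write $O(q)$ for the orbit of $q$, which is the quotient of the group by the stabilizer of $q$.

A density on a sphere is *zonal* if it has the form $c(\langle\cdot,o\rangle)$. On $S^n$ with $n\ge3$, the *admissible* noise densities are the zonal ones. On all the other spaces, including $S^2$, every density is admissible.

Let $X$ and $Y$ take values in directional spaces $\mathcal X$ and $\mathcal Y$, with groups $G$ and $H$. **Throughout, the joint density is continuous and positive.** We factor it into marginals and conditionals:

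$$w(x,y)=p(x)\,q_x(y)=r(y)\,s_y(x).$$

Model (1) now reads $Y=f(X)\cdot e$, with $f:\mathcal X\to H$ measurable and the noise admissible. It holds if and only if all $q_x$ lie in one admissible orbit $O(q)$. Indeed, (1) gives this for almost every $x$, the map $x\mapsto q_x$ is continuous, and the orbit is compact. Conversely, a Borel section of $H\to O(q)$ provides $f$. Thus reversibility means that

$$q_x\in O(q)\ \text{ for all }x,\qquad s_y\in O(s)\ \text{ for all }y. \tag{3}$$

The next two lemmas use only (3). They hold for arbitrary transitive actions of compact connected Lie groups.

**Lemma 1 (Mode and antimode).** *Assume (3). If there is a point $(x_0,y_0)$ such that $x_0$ maximizes $s_{y_0}$ and $y_0$ minimizes $q_{x_0}$, then $X$ and $Y$ are independent.*

*Proof.* Put $s^+=\max s$ and $q^-=\min q>0$. Each marginal is a mixture of conditionals, so $p\le s^+$ and $r\ge q^-$. By hypothesis,

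$$p(x_0)\,q^-=w(x_0,y_0)=r(y_0)\,s^+.$$

Hence $p(x_0)=s^+$. Since $p(x_0)=\int s_y(x_0)r(y)\,dy$, we have $s_y(x_0)=p(x_0)$ for every $y$. This says that $q_{x_0}=r$.

All $q_x$ have the same $L^2$ norm, and their mean is $r$. Therefore

$$\int\|q_x-r\|_2^2\,p(x)\,dx=\|q_{x_0}\|_2^2-\|r\|_2^2=0.\qquad\blacksquare$$

**Lemma 2 (Topological obstruction).** *Assume (3). If the map $\mathcal X\to O(q)$, $x\mapsto q_x$, is null-homotopic, then $X$ and $Y$ are independent.*

*Proof.* Homotopy lifting in the bundle $H\to O(q)$ gives a null-homotopic map $a:\mathcal X\to H$ with $q_x=a(x)\cdot q$. Let $e_0$ minimize $q$, and put $y(x)=a(x)e_0$. This point minimizes $q_x$.

The map $x\mapsto s_{y(x)}$ is null-homotopic. Hence $s_{y(x)}=b(x)\cdot s$ for a null-homotopic $b:\mathcal X\to G$. Let $h_0$ maximize $s$. The null-homotopic self-map $x\mapsto b(x)h_0$ of the compact manifold $\mathcal X$ has Lefschetz number 1, so it has a fixed point $x_0$. Apply Lemma 1 at $(x_0,y(x_0))$. ∎

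**Theorem 1 (Necessary and sufficient condition on tori).** *Let $\mathcal X=G$ and $\mathcal Y=H$ be tori. The pair is reversible if and only if, for some $k\ge0$,*

$$w(x,y)=p(x)\,r(y)\,c\big(\Psi(y)-\Phi(x)\big). \tag{4}$$

*Here $c$ is a density on $\mathbb T^k$, the maps $\Phi:G\to\mathbb T^k$ and $\Psi:H\to\mathbb T^k$ are continuous, and there are continuous homomorphisms $\alpha:\mathbb R^k\to G$ and $\beta:\mathbb R^k\to H$ such that, for all $x,y,t$,*

$$\begin{aligned}p(x+\alpha t)&=p(x),&\Phi(x+\alpha t)&=\Phi(x)+t,\\ r(y+\beta t)&=r(y),&\Psi(y+\beta t)&=\Psi(y)+t.\end{aligned}\tag{5}$$

*Proof.* See Appendix A. ∎

In words, each variable has a uniformly distributed phase, and the only dependence is that the two phases differ by an independent noise. The case $k=0$ is independence.

**Example 1.** Let $X=(X_1,X_2)\in\mathbb T^2$, with $X_1$ uniform and independent of $X_2$. Then $Y=X_1+\phi(X_2)+e$ is reversible for every continuous $\phi$. So in higher dimensions a reversible mechanism can be nowhere differentiable.

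**Theorem 2 (Necessary and sufficient condition on spheres and rotations).** *Suppose that $\mathcal X$ and $\mathcal Y$ are not both tori, and that $X$ and $Y$ are dependent. The pair is reversible if and only if, up to exchanging the variables, it appears in the following table.*

| $\mathcal X$ | $\mathcal Y$ | $w(x,y)$ |
|---|---|---|
| $S^n$ | $S^n$ | $c(\langle Rx,y\rangle)$ |
| $S^2$ | $SO(3)$ | $c(y^{-1}ax)$ |
| $S^3$ | $SO(3)$ | $c(\langle x,R\hat y\rangle)$, with $c$ even |
| $SO(3)$ | $SO(3)$ | $c(x^{-1}ay)$ |
| $SO(3)$ | $SO(3)$ | $c(xayb)$, with $c$ invariant under conjugation |

*Here $R$ is orthogonal, $a,b\in SO(3)$, and $\hat y$ is a unit quaternion representing $y$. In every case both marginals are uniform.*

*Proof.* See Appendix B. ∎

**Corollary 1 (Two angles).** *Two dependent angles are reversible if and only if $w(x,y)=c(my-nx)$ for nonzero integers $m,n$. If $f$ in (1) is continuous, this holds if and only if $X$ is uniform and $f$ is affine.*

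*Proof.* Dependence gives $k\ge1$ in Theorem 1. By (5), $\alpha$ and $\beta$ are locally injective. So $k=1$ and both are onto. Hence $p=r=1$, and $\Phi,\Psi$ are affine with nonzero integer slopes.

If $f$ is continuous, then $f(x+mt)-f(x)-nt$ is a continuous function of $t\in\mathbb R$ with values in the finite stabilizer of $q$. It therefore vanishes, and $f$ is affine. The converses are immediate. ∎

Call a density on a torus *flat* if it is invariant under a nontrivial one-parameter subgroup. Call a density on a sphere or on $SO(3)$ *flat* if it is uniform. On the circle, too, flat means uniform. The two theorems give the following.

**Corollary 2.** *If $X$ and $Y$ are dependent and the density of the cause is not flat, the direction is identifiable for every mechanism and every admissible noise. This applies whenever the cause has an isolated mode.*

Lemma 1 also settles the case of one Euclidean and one directional variable.

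**Corollary 3.** *Let $X\in\mathbb R^n$, let $Y$ be directional, and suppose that $w$ attains its maximum. If (1) and (2) both hold, then $X$ and $Y$ are independent.*

*Proof.* As before, $q_x\in O(q)$ for all $x$. So the mixture $r$ is continuous, and $y\mapsto s_y$ is continuous in $L^1$ by Scheffé's lemma. The translates of a density form a closed subset of $L^1$ homeomorphic to $\mathbb R^n$. Hence $s_y=s(\cdot-g(y))$ for all $y$, with $g$ continuous and $s$ attaining its maximum at some $h_0$.

Since $\mathbb R^n$ is contractible, $q_x=a(x)\cdot q$ with $a$ continuous. Let $e_0$ minimize $q$. The bounded map $x\mapsto g(a(x)e_0)+h_0$ has a fixed point by Brouwer's theorem. The proof of Lemma 1 applies unchanged. ∎

The next examples show that positivity, continuity and connectedness are all needed.

**Example 2 (One zero).** Put $z=e^{2\pi ix}$, $\zeta=e^{2\pi iy}$ and $M(z)=(z-a)/(1-az)$, with $0<a<1$. The identity

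$$|1-az|^2\,|\zeta-M(z)|^2=|1+a\zeta|^2\,|z-M^{-1}(\zeta)|^2$$

defines, after normalization, a real-analytic reversible density. The cause is not uniform, and the mechanism is the nonlinear Möbius link of [10]. The noise density $1-\cos2\pi e$ has a single zero.

**Example 3 (One jump, or a finite modulus).** Let $[t]\in[0,m)$ represent $t$ modulo $m$. Suppose that $f,g$ take values in $[0,m)$, and that $y<f(x)$ if and only if $g(y)<x$. For $x,y\in[0,m)$,

$$x-f(x)-[y-f(x)]=g(y)-y-[g(y)-x],$$

since both sides equal $x-y-m\mathbf 1\{y<f(x)\}$. Exponentiating and normalizing gives a positive reversible density.

On the circle ($m=1$), any increasing homeomorphism $f$ of $[0,1)$ works, with $g=f^{-1}$. Modulo 3, take $f=(0,0,1)$ and $g=(1,2,2)$. Then the cause, the effect and the noise are all non-uniform.

## 4. Sink Removal Algorithm

Let $X_1,\dots,X_d$ take values in directional spaces, possibly of different kinds, with a continuous positive joint density $w$. A *model with DAG $D$* is a representation

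$$X_j=f_j(X_{\mathrm{pa}(j)})\cdot e_j,\qquad j\in V=\{1,\dots,d\},$$

with independent noises, which must be admissible except at roots. As usual, superfluous edges are excluded: $w(x_j\mid x_{\mathrm{pa}(j)})$ must depend on every parent. Faithfulness is not assumed. We call $D$ *identifiable* if no model with another DAG generates $w$.

For $i\in S\subseteq V$, call $i$ a *sink of $S$* if the conditional densities of $X_i$ given $X_{S\setminus\{i\}}$ are all equal or all lie in one admissible orbit. This is a property of $w$ alone.

An ordering $i_1,\dots,i_d$ is a *causal order* if each $i_k$ is a sink of $\{i_1,\dots,i_k\}$. Its *graph* has an edge $i\to j$ when $i$ precedes $j$ and the conditional density of $X_j$ given its predecessors depends on $x_i$.

Factoring $w$ along a causal order gives a model with this graph. Conversely, every topological order of the DAG of a model is a causal order, and has that DAG as its graph.

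> **Algorithm.** Input: the density $w$.
> 1. Put $S:=V$.
> 2. For $k:=d$ down to $1$, choose any sink $i_k$ of $S$ and remove it from $S$.
> 3. Output the order $i_1,\dots,i_d$ and its graph.

### 4.1. Removing a Sink

A sink of $V$ may have children in the true DAG. We must show that removing it cannot lead the algorithm into a dead end.

**Proposition 1.** *Let $i\ne j$ be sinks of $S$, and let $Z=X_{S\setminus\{i,j\}}$. Then $i$ is a sink of $S\setminus\{j\}$. Moreover, either $X_i\perp\!\!\!\perp X_j\mid Z$, or $w(x_i\mid z)$ is flat for every $z$.*

*Proof.* See Appendix C. ∎

**Proposition 2.** *In a causal order of $S$, any sink of $S$ can be moved to the last position by adjacent transpositions, with every intermediate order causal.*

*Proof.* Suppose that $i$ immediately precedes $j$, and let $T$ be the initial segment ending at $j$. Transposing them gives a causal order if and only if $i$ is a sink of $T$. Indeed, the only other requirement is that $j$ be a sink of $T\setminus\{i\}$, and this then follows from Proposition 1.

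Now let $i$ be a sink of $S$. Applying Proposition 1 repeatedly from the end of the order shows that $i$ is a sink of every initial segment containing it. So $i$ can be transposed with each of its successors in turn. ∎

### 4.2. Identifiability of the Graph

Call an edge $i\to j$ of $D$ *exchangeable* if

- (E1) it is the only directed path from $i$ to $j$, and
- (E2) the product $w(x_i\mid x_{\mathrm{pa}(i)})\,w(x_j\mid x_{\mathrm{pa}(j)})$, normalized as a density in $x_i$, stays in one admissible orbit as the other variables vary.

**Theorem 3 (Necessary and sufficient condition for a DAG).** *Let $w$ be generated by a model with DAG $D$.*

1. *The algorithm always finds a sink, whatever choices it has made. Its possible output graphs are exactly the DAGs of models generating $w$.*
2. *Any two causal orders are connected through causal orders by adjacent transpositions. The graph $D$ is identifiable if and only if it has no exchangeable edge.*
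3. *If $i\to j$ is exchangeable, the density of $e_i$ is flat. Thus $D$ is identifiable if no noise is flat. If every space is a circle, a sphere or $SO(3)$, it suffices that no root be uniform.*
4. *If $X_i$ and $X_j$ are angles, an edge $i\to j$ satisfying (E1) is exchangeable if and only if $i$ is a uniform root and*
$$w(x_j\mid x_{\mathrm{pa}(j)})=c\big(mx_j-nx_i-\phi(x_{\mathrm{pa}(j)\setminus\{i\}})\big)$$
*for nonzero integers $m,n$ and a continuous $\phi$.*

*Proof.* (1) By Proposition 2, removing a sink from a set with a causal order leaves a set with a causal order. The completed runs are, by definition, the causal orders.

(2) Given two causal orders, use Proposition 2 to move the last element of the second to the end of the first. Then use induction.

Consider a transposition of $i$ and its successor $j$ in a topological order of $D$, and let $Z$ consist of the variables preceding $i$. If $i\to j$ is not an edge, then $X_i\perp\!\!\!\perp X_j\mid Z$ and the graph does not change.

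If $i\to j$ is an edge, the two variables are conditionally dependent. The density of $X_i$ given $(X_j,Z)$ is the normalized product in (E2). By the proof of Proposition 2, the new order is causal exactly when (E2) holds. Its graph then contains $j\to i$.

Finally, the ends of an edge are adjacent in some topological order exactly when (E1) holds. So an exchangeable edge yields a second graph. Conversely, along a chain of transpositions from $D$ to a second graph, the first one that changes the graph exhibits an exchangeable edge of $D$.

(3) In the situation just described, Proposition 1 shows that $w(x_i\mid z)$ is flat. It lies in the orbit of the density of $e_i$, which is therefore flat. If it is uniform, it does not depend on $z$, so $i$ is a root.

(4) The stated condition implies (E2). Conversely, let the edge be exchangeable. By part 3, $i$ is a uniform root. The noise $e_j$ is not uniform, so its density is $c(m\,\cdot)$ with $m\ge1$ and $c$ having trivial stabilizer. Thus $w(x_j\mid x_i,z)=c(mx_j-F(x_i,z))$ for a unique, continuous $F$. By Corollary 1, $F(\cdot,z)$ is affine with a nonzero integer slope for each $z$. This slope is continuous in $z$, hence constant. ∎

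**Example 4.** Let $X_3=X_1+\phi(X_2)+e_3$ on the circle, with $X_1$ uniform, $\phi$ continuous and non-constant, and $e_3$ non-uniform. The graphs $1\to3\leftarrow2$ and $3\to1\leftarrow2$ generate the same law. So equivalent graphs need not have the same skeleton.

## 5. Discussion and Conclusion

For angles, unit vectors and rotations, non-uniformity plays the role that non-Gaussianity plays in linear models. It is needed only at the roots, and it works for all mechanisms and all admissible noises. For vectors of angles, the corresponding condition is the absence of a continuous translation symmetry in the noises.

The results concern the population distribution, and we make no finite-sample claims. We have not classified densities with zeros or jumps, where Examples 2 and 3 give further exceptions. Nor have we classified non-zonal noise on higher spheres, where any positive continuous function of the Hermitian product on $S^{2n-1}\subset\mathbb C^n$ gives a reversible pair. Lemma 2 remains a necessary condition there, and on every other homogeneous space of a compact connected Lie group.

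## Appendix A. Proof of Theorem 1

Assume (4) and (5), and put $q=r\cdot(c\circ\Psi)$. If $t\in\mathbb R^k$ represents $\Phi(x)$, then $q_x=q(\cdot-\beta t)$. The other direction is symmetric. This proves sufficiency.

For necessity, write $\mathfrak g,\mathfrak h$ for the vector spaces covering the tori $G,H$. A continuous map $f:G\to H$ has a lift $\tilde f=A+(\text{a periodic map})$. Its *linear part* $A$ is also regarded as a homomorphism $G\to H$. For $t\in\mathfrak g$, put

$$D_tf(x)=\tilde f(x+t)-\tilde f(x)\in\mathfrak h.$$

This is a continuous function of $x\in G$, with mean $At$. We study the equation

$$\xi(x)+\nu(y-f(x))=\eta(y)+\mu(x-g(y)). \tag{A1}$$

**Lemma 3.** *Let $f:G\to H$ and $g:H\to G$ be continuous maps of tori with linear parts $A,B$, and let $BA$ be nilpotent. Then $(x,y)\mapsto(y-f(x),\,x-g(y))$ is onto. If continuous real functions satisfy (A1), then $\nu(\cdot-f(x))$ does not depend on $x$, and $\mu(\cdot-g(y))$ does not depend on $y$.*

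*Proof.* For each $e$, the map $x\mapsto x-g(f(x)+e)$ has degree $\det(1-BA)=1$, so it is onto. This proves the first claim. The normalized exponential of (A1) is a reversible density. Choose $(x,y)$ such that $y-f(x)$ minimizes $\nu$ and $x-g(y)$ maximizes $\mu$, and apply Lemma 1. ∎

**Step 0: Reduction.** Assume (3). The density $w$ is invariant in $x$ under the stabilizer of $s$, and in $y$ under the stabilizer of $q$. Pass to the quotient tori. The form (4)–(5) pulls back from the quotients, because homomorphisms from $\mathbb R^k$ lift.

We may therefore assume that both stabilizers are trivial. Then $q_x=q(\cdot-f(x))$ and $s_y=s(\cdot-g(y))$ for unique continuous maps $f,g$. Equation (A1) holds with

$$\xi=\log p,\qquad\nu=\log q,\qquad\eta=\log r,\qquad\mu=\log s.$$

**Step 1: Splitting the tori.** Let $\operatorname{osc}=\max-\min$, and put

$$|t|_G=\operatorname{osc}\big(\mu(\cdot+t)-\mu\big),\qquad |b|_H=\operatorname{osc}\big(\nu(\cdot+b)-\nu\big).$$

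These differences have mean zero, so a constant difference vanishes. As the stabilizers are trivial, we obtain invariant metrics that induce the usual topologies.

Subtract (A1) at $x$ from (A1) at $x+t$, and take the oscillation in $y$. Together with the symmetric argument, this gives

$$|f(x+t)-f(x)|_H\le|t|_G,\qquad |g(y+b)-g(y)|_G\le|b|_H. \tag{A2}$$

The iterates of $g\circ f$ are thus equicontinuous. By the Arzelà–Ascoli theorem they lie in finitely many homotopy classes, so $BA$ has finitely many distinct powers. The same holds for $AB$.

Choose $N\ge1$ such that $P=(BA)^N$ and $Q=(AB)^N$ are idempotent. Then

$$G=G_1\times G_0,\qquad H=H_1\times H_0,$$

where $G_1=PG$, $G_0=(1-P)G$, $H_1=QH$ and $H_0=(1-Q)H$ are subtori. We use the same subscripts for their covering spaces.

Since $AP=QA$ and $BQ=PB$, the maps $A,B$ respect these splittings. They are isomorphisms between $G_1$ and $H_1$. The products $BA$ and $AB$ are nilpotent on $G_0$ and $H_0$.

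**Step 2: The mechanisms are affine along $G_1$ and $H_1$.** We prove that

$$f(x+k)=f(x)+Ak\quad(k\in G_1),\qquad g(y+l)=g(y)+Bl\quad(l\in H_1). \tag{A3}$$

*(a) Extreme increments.* For small $\varepsilon$, lift the closed $\varepsilon$-balls about $0$ to compact neighborhoods $U_\varepsilon\subset\mathfrak g$ and $V_\varepsilon\subset\mathfrak h$ that shrink to $0$. By (A2) and uniform continuity, there is $\varepsilon_0>0$ such that $D_tf(x)\in V_\varepsilon$ whenever $t\in U_\varepsilon$ and $\varepsilon\le\varepsilon_0$. The same holds for $g$.

Let $C$ and $C'$ be the convex hulls of $PU_\varepsilon$ and $QV_\varepsilon$. For $t\in U_\varepsilon$,

$$APt=\int QD_tf(x)\,dx\in C'. \tag{A4}$$

So $AC\subseteq C'$, and likewise $BC'\subseteq C$. Since $(BA)^N$ and $(AB)^N$ fix these sets pointwise, both inclusions are equalities. Thus $A$ and $B$ map extreme points to extreme points.

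Let $E_\varepsilon$ consist of the $t\in U_\varepsilon$ for which $Pt$ is extreme in $C$. Define $E'_\varepsilon\subseteq V_\varepsilon$ in the same way. The set $PE_\varepsilon$ contains every extreme point of $C$, so it spans $\mathfrak g_1$.

For $t\in E_\varepsilon$, (A4) expresses an extreme point of $C'$ as an average of points of $C'$. Hence

$$QD_tf(x)=QAt\quad\text{and}\quad D_tf(x)\in E'_\varepsilon\qquad\text{for all }x.$$

*(b) Passing to subspaces.* Let $W$ and $W'$ be the closed subgroups of $\mathfrak g$ and $\mathfrak h$ generated by all the $E_\varepsilon$ and all the $E'_\varepsilon$, respectively. We have

$$D_{t+t'}f(x)=D_tf(x+t')+D_{t'}f(x).$$

It follows that $D_tf(x)\in W'$ and $QD_tf(x)=QAt$ for every $t\in W$.

The identity components $\mathfrak v,\mathfrak v'$ of $W,W'$ are linear subspaces, open in $W,W'$. By connectedness,

$$D_tf(x)\in\mathfrak v',\qquad QD_tf(x)=QAt\qquad(t\in\mathfrak v), \tag{A5}$$

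and symmetrically for $g$. Averaging gives $A\mathfrak v\subseteq\mathfrak v'$ and $B\mathfrak v'\subseteq\mathfrak v$, so $P\mathfrak v\subseteq\mathfrak v$.

For small $\varepsilon$ we have $E_\varepsilon\subseteq\mathfrak v$. Hence $\mathfrak g_1=P\mathfrak v\subseteq\mathfrak v$. Likewise $\mathfrak h_1\subseteq\mathfrak v'$.

*(c) The nilpotent directions.* Let $G_2\subseteq G_0$ and $H_2\subseteq H_0$ be the closures of the images of $\mathfrak v\cap\mathfrak g_0$ and $\mathfrak v'\cap\mathfrak h_0$. These are subtori. By (A5),

$$f(x+G_2)\subseteq f(x)+H_2,\qquad g(y+H_2)\subseteq g(y)+G_2.$$

So (A1), restricted to $(x+G_2)\times(y+H_2)$, is an equation of the same type on $G_2\times H_2$. Its linear parts are restrictions of $A,B$, so their product is nilpotent.

Lemma 3 gives $\nu(y-f(x+u))=\nu(y-f(x))$ for $u\in G_2$. As $y$ is arbitrary, $f$ is constant on cosets of $G_2$. Likewise, $g$ is constant on cosets of $H_2$.

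*(d) Conclusion.* Fix $k\in G_1$ and $x,x'\in G$, and put

$$b=\big(f(x+k)-f(x)\big)-\big(f(x'+k)-f(x')\big).$$

By (A5), $b\in H_2$, so $g(\cdot+b)=g$. Put $\Delta=\nu(\cdot+b)-\nu$. Equation (A1) yields

$$\Delta(y-f(x''))=\eta(y+b)-\eta(y)\qquad\text{for all }x'',y.$$

Thus $\Delta$ is invariant under every difference of two values of $f$, and hence under $b$. It follows that $\nu(y+nb)=\nu(y)+n\Delta(y)$ for all $n$. Boundedness gives $\Delta=0$, so $b=0$.

For $t\in\mathfrak g_1$, the continuous function $D_tf$ is therefore constant, and so equals its mean $At$. This proves (A3) for $f$. The proof for $g$ is the same.

**Step 3: The marginals are invariant.** Fix $x,y$, and put $e=y-f(x)$ and $h=x-g(y)$. By (A1) and (A3), for $k\in G_1$ and $l\in H_1$,

$$\xi(x+k)+\nu(e+l-Ak)=\eta(y+l)+\mu(h+k-Bl).$$

Integrate over $l\in H_1$. The last three terms become independent of $k$, so $\xi$ is $G_1$-invariant. Similarly, $\eta$ is $H_1$-invariant.

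Taking $l=Ak$ now gives $\mu(h+k-BAk)=\mu(h)$ for every $h$. Hence $BA$ is the identity on $G_1$.

Identify $K=G_1$ with $H_1$ through $A$. Write $x=(k,u)\in K\times G_0$ and $y=(l,v)\in K\times H_0$. Then

$$f(k,u)=(k+\phi(u),\,f_0(u)),\qquad g(l,v)=(l+\psi(v),\,g_0(v)).$$

The maps $\phi,\psi$ have zero linear part, and Lemma 3 applies to $f_0,g_0$. With $z=l-k$, equation (A1) becomes

$$\xi(u)+\nu\big(z-\phi(u),\,v-f_0(u)\big)=\eta(v)+\mu\big(-z-\psi(v),\,u-g_0(v)\big). \tag{A6}$$

**Step 4: The maps $f_0,g_0$ are constant.** For a character $\chi$ of $K$, put

$$a(v)=\int_K\nu(z,v)\overline{\chi(z)}\,dz,\qquad b(u)=\int_K\mu(-z,u)\overline{\chi(z)}\,dz.$$

We claim that $a(\cdot-f_0(u))$ does not depend on $u$. For the trivial character, integrate (A6) over $z$ and apply Lemma 3. For any other character, (A6) gives

$$\overline{\chi(\phi(u))}\;a(v-f_0(u))=\chi(\psi(v))\;b(u-g_0(v)). \tag{A7}$$

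By the surjectivity in Lemma 3, $|a|$ and $|b|$ equal one and the same constant. If it is zero, the claim is trivial.

Otherwise, let $\lambda,\lambda'$ be the linear parts of the circle-valued maps $a/|a|$ and $b/|b|$. Equation (A7) gives $\lambda=-\lambda'B$ and $\lambda'=-\lambda A$. So $\lambda=\lambda AB$, and nilpotency forces $\lambda=\lambda'=0$.

Hence $a$, $b$, $\chi\circ\phi$ and $\chi\circ\psi$ all have continuous real arguments. Taking arguments in (A7) gives an equation of type (A1) for $f_0,g_0$, up to an additive constant. Lemma 3 proves the claim.

Since the claim holds for every $\chi$, the function $\nu$ is invariant under $(0,f_0(u)-f_0(u'))$. Its stabilizer is trivial, so $f_0$ is a constant $v_0$. Likewise, $g_0$ is a constant $u_0$.

**Step 5: The normal form.** Substituting $t=z-\phi(u)+\psi(v)$ in (A6) gives

$$\nu(t-\psi(v),\,v-v_0)-\eta(v)=\mu(-t-\phi(u),\,u-u_0)-\xi(u). \tag{A8}$$

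The left side does not involve $u$, and the right side does not involve $v$. So both equal a function $\log c(t)$.

This is (4)–(5), with $\Phi(k,u)=k+\phi(u)$ and $\Psi(l,v)=l+\psi(v)$, and with $\alpha,\beta$ given by the universal covering of $K$. Integrating (4) shows that $c$ is a density. ∎

For Appendix C, we record the result of averaging (A8) over $t$:

$$\log p(x)=\int_{G_1}\mu\big(x-g(0)+k\big)\,dk+\text{const}. \tag{A9}$$

## Appendix B. Proof of Theorem 2

Each density in the table satisfies (3). This is immediate for the first and fourth rows. For the second, fix $o\in S^2$ and write $ax=ko$ with $k\in SO(3)$, so that $y^{-1}ax=(k^{-1}y)^{-1}o$. For the third, use that left multiplication by unit quaternions is orthogonal and transitive on $S^3$. For the last, use $c(xayb)=c(aybx)$.

Now suppose that the pair is reversible and dependent. We use the following standard facts.

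- (F1) For $n\ge2$, the stabilizers of two non-parallel vectors generate $SO(n+1)$. Hence a proper closed subgroup containing the stabilizer of $o$ preserves $\{\pm o\}$. Every non-constant equivariant map from $S^n$ onto a homogeneous space is therefore a covering, with fibers contained in antipodal pairs.
- (F2) A compact group acting continuously, effectively and transitively on a connected manifold is a Lie group [15, §6.3]. It then preserves a Riemannian metric. Its dimension is therefore at most $k(k+1)/2$, where $k$ is the dimension of the manifold [16, Ch. II].

**Step 1: Neither space is a torus.** Suppose that $\mathcal Y$ is a torus and $\mathcal X$ is not. Then $O(q)$ is a torus and $\mathcal X$ has finite fundamental group. The map $x\mapsto q_x$ lifts to a vector space and is null-homotopic, contradicting Lemma 2.

**Step 2: The conditionals fill their orbits.** By dependence, $q$ is not uniform. If $H=SO(3)$, the stabilizer of $q$ has dimension 0 or 1, so $O(q)$ is covered by $S^3$ or $S^2$. Otherwise $q$ is zonal on $S^n$, and (F1) shows that $O(q)$ is covered by $S^n$.

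Suppose that $x\mapsto q_x$ is not onto $O(q)$. If $\mathcal X=SO(3)$, pull $w$ back to $SU(2)$, which preserves (3) and dependence. The domain is now simply connected. So the map lifts to the covering sphere, where it misses a point. It is therefore null-homotopic, contradicting Lemma 2.

Thus $x\mapsto q_x$ is onto $O(q)$. By symmetry, $y\mapsto s_y$ is onto $O(s)$.

**Step 3: Both marginals are uniform.** Give $O(q)$ the $H$-invariant metric $\delta(q',q'')=\operatorname{osc}\log(q'/q'')$. By Bayes' formula and Step 2,

$$\delta(q_x,q_{x'})=\operatorname*{osc}_{y}\,\log\frac{s_y(x)}{s_y(x')}=\operatorname*{osc}_{b\in G}\,\log\frac{s(b^{-1}x)}{s(b^{-1}x')}.$$

The last expression is unchanged when one element of $G$ is applied to both $x$ and $x'$. So $b*q_x=q_{bx}$ is a well-defined, continuous, transitive action of $G$ on $O(q)$ by isometries.

The isometry group $\Gamma$ of $O(q)$ is compact, and contains the images of $G$ and $H$. A $\Gamma$-invariant probability measure must be both the unique $G$-invariant one and the unique $H$-invariant one. Therefore

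$$\int\log q_x(y)\,dx=\int_H\log q(a^{-1}y)\,da,$$

which does not depend on $y$. Neither does $\int\log s_y(x)\,dx$. Integrating

$$\log r(y)=\log p(x)+\log q_x(y)-\log s_y(x)$$

over $x$ gives $r=1$. By symmetry, $p=1$. In particular, $q_x=w(x,\cdot)$.

**Step 4: The table.** Fact (F2) applies to $\Gamma$. If $\mathcal X=S^m$, then $x\mapsto q_x$ is a covering by (F1), so $\dim O(q)=m$. In this case $G\to\Gamma$ has finite kernel. By the dimension bound, its image is the identity component of $\Gamma$.

*Two spheres $S^m$ and $S^n$.* Step 2 gives $m=\dim O(q)\ge n$. By symmetry, $m=n$. Then $q$ is zonal even when $n=2$, because its stabilizer has dimension 1. Write $q=c(\langle\cdot,o\rangle)$.

The two coverings $x\mapsto q_x$ and $u\mapsto c(\langle\cdot,u\rangle)$ pull a $\Gamma$-invariant Riemannian metric back to rotation-invariant metrics on $S^n$. These are multiples of the round metric. The coverings therefore differ by a homothety of $S^n$ onto itself, which is an orthogonal map $R$. This is the first row.

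*The case $\mathcal X=S^m$, $\mathcal Y=SO(3)$.* Here $m=\dim O(q)\le3$. The homomorphism $H\to\Gamma$ lifts to $\rho:SU(2)\to SO(m+1)$, with $a\cdot q_x=q_{\rho(\hat a)x}$. Consequently

$$w(x,y)=w\big(\rho(\hat y)^{-1}x,\,1\big).$$

Since $H$ is transitive on $O(q)$, the orbits of $\rho$ on $S^m$ are open. So $\rho$ is transitive on $S^m$, and is an irreducible real representation of dimension 3 or 4.

In dimension 3, $\rho(\hat y)=a^{-1}ya$ for some $a\in SO(3)$, which gives the second row. In dimension 4, $\rho$ is orthogonally equivalent to left multiplication of quaternions. So $\hat y\mapsto\rho(\hat y)o$ is orthogonal for each unit vector $o$. As $w(\cdot,1)$ is zonal, this gives the third row. The function $c$ is even because $\pm\hat y$ represent the same rotation.

*Two copies of $SO(3)$.* Both groups are simple, so they embed in $\Gamma$. Recall that all automorphisms of $SO(3)$ are inner.

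If the two images coincide, there is an $a$ such that $w(bx,\,a^{-1}ba\,y)=w(x,y)$ for all $b$. Taking $b=x^{-1}$ gives the fourth row.

Suppose that the images differ. The Lie algebra of $\Gamma$ is compact, has dimension at most 6, and contains two different copies of $\mathfrak{so}(3)$. So it is $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$, and $\dim O(q)=3$.

Its three-dimensional subalgebras are the two factors and the graphs of automorphisms. These graphs are all conjugate. The isotropy algebra is not a factor, because the action is effective, so every graph fixes a point of $O(q)$. The transitive groups $G$ and $H$ thus correspond to the two factors, and they commute.

Two commuting, faithful, transitive actions are both free. Hence $x\mapsto q_x$ is bijective, and $H$ acts on $x$ by right translations. That is, for some $a$,

$$w(x\,ab^{-1}a^{-1},\,by)=w(x,y)\qquad\text{for all }b.$$

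Taking $b=y^{-1}$ shows that $w$ is a function of $xay$.

The fourth row is symmetric under exchange of the variables. If $w$ is not in that row, the same argument with the variables exchanged shows that $w$ is also a function of $ybx$, for some fixed $b$.

Write $w=c(xayb)$. The substitution $(x,y)\mapsto(zx,\ ybz^{-1}b^{-1})$ preserves $ybx$ and conjugates $xayb$ by $z$. So $c$ is invariant under conjugation, which is the last row. ∎

## Appendix C. Proof of Proposition 1

If $X_i\perp\!\!\!\perp X_j\mid Z$, then $w(x_i\mid z)=w(x_i\mid x_j,z)$, and the claim follows.

Suppose otherwise. Then neither family of conditionals is constant. So the conditionals of $X_j$ and of $X_i$ lie in the orbits of fixed non-uniform admissible densities $q$ and $s$. For each $z$, the density $w(x_i,x_j\mid z)$ satisfies (3) with these same $q,s$. Note that the space of values of $z$ is connected.

*Case 1: the two spaces are not both tori.* By Theorem 2, for each $z$ the pair is independent or has uniform marginals. Each alternative defines a closed set of $z$. The two sets are disjoint, since $q$ is not uniform. By connectedness, the second alternative holds everywhere. Hence $w(x_i\mid z)=1$ for all $z$, which proves both assertions.

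*Case 2: both spaces are tori.* Pass to the quotients by the stabilizers of $s$ and $q$, as in Step 0 of Appendix A. The mechanisms $f_z(x_i)$ and $g_z(x_j)$ are jointly continuous in all their arguments. So their linear parts do not depend on $z$, and neither does the subtorus $G_1$. This subtorus is nontrivial, since otherwise the pair would be independent for every $z$.

By (A9), every $w(\cdot\mid z)$ is a translate of the fixed density proportional to

$$\exp\int_{G_1}\log s(\cdot+k)\,dk.$$

This density is $G_1$-invariant, so its pullback to the original torus is flat. Thus $i$ is a sink of $S\setminus\{j\}$, and its conditional densities are flat. ∎
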